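# A Short Proof of the Optimal Rate Region of Decentralized Secure Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized secure aggregation (DSA), each of $K$ users broadcasts one message formed from its input and a predistributed key. Every user must recover the sum of the inputs without error and learn nothing more, even with the help of up to $T$ others. For independent uniform inputs, $K\ge3$ and $T\le K-3$, Zhang *et al.* showed that the optimal communication, individual key and source key rates are $1$, $1$ and $K-1$. We give a short, self-contained proof of their theorem. The converse shows that any $K-2$ users form a Shannon cipher against any other user, so that one inequality yields both key bounds. Security of the zero-sum scheme against all coalitions follows from one conditional independence, without evaluating any entropy.

## I. Introduction

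Federated learning trains a model by adding up updates that users compute on private data. Secure aggregation protects these updates by revealing only their sum [1]. Its information-theoretic version asks how much communication and secret key are needed when the leakage must be exactly zero.

Zhao and Sun [2] answered this question for users who report to a server. Their model has been extended to weaker security requirements [3], an oblivious server [4] and controlled leakage [5]. Zhang *et al.* [6], [7] removed the server and determined the rate region of the resulting DSA problem. Later work treats groupwise keys [8], heterogeneous security [9], regular graphs [10] and user dropouts [11].

The existing converses reach the keys by way of the messages. They bound the joint entropy of the messages from below, compute how much of it is information about the inputs, and charge the difference to the keys. The individual key needs a separate argument. In [6] this takes four lemmas and a corollary, whose proofs are deferred to [7]. The converse in [10] is brief, but it cites the bound of [2] for its main step, and [2] proves that bound by the same route.

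This paper reproves the theorem of [6] by comparing the keys directly with the inputs. The converse consists of two observations.

1. *A user's message and key determine its input.*
2. *If one input is left out, the sum says nothing about the others.* Hence the inputs of any $K-2$ users are perfectly hidden from any other user.

These are the two hypotheses of Shannon's bound on the key of a perfect cipher [12], whose one-line proof then gives both key bounds. The achievability proof is shortened by a third observation: in the zero-sum scheme, a coalition's keys are a function of its inputs and its own messages.

The theorem and the scheme are not new, and the ingredients have precedents. Zero-sum masking is classical; see [2], [13]. Shannon's theorem is invoked for the individual key in [7], [10]. Statements akin to the first observation appear for other models in [4], [14], [15]. The closest precedent for our Lemma 2 is [3, Lemma 3], a key bound for the server model that also leaves one user out and is proved through message entropies. Our final chain-rule step is the one in [6]. The contribution here is the shorter argument, which uses only elementary properties of entropy.

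## II. Problem Formulation

We use the model of [6]. Let $[K]=\{1,\dots,K\}$. For $\mathcal A\subseteq[K]$, write $W_{\mathcal A}=(W_i)_{i\in\mathcal A}$, $W=W_{[K]}$ and $W_{-k}=W_{[K]\setminus\{k\}}$, and likewise for other indexed variables.

User $k$ holds an $L$-bit input $W_k\in G=\mathbb F_2^L$ and an $L_Z$-bit key $Z_k$, where

$$W \text{ is uniform on } G^K \text{ and independent of } Z. \tag{1}$$

The keys may be arbitrarily correlated. They are derived from a source key $Z_\Sigma$ of $L_{Z_\Sigma}$ bits:

$$H(Z\mid Z_\Sigma)=0. \tag{2}$$

User $k$ broadcasts an $L_X$-bit message $X_k$ with

$$H(X_k\mid W_k,Z_k)=0. \tag{3}$$

Put $S=\sum_{i=1}^K W_i$ and $C_i=(W_i,Z_i)$. Every user $k$ must be able to compute the sum:

$$\text{[Recovery]}\qquad H(S\mid X_{-k},C_k)=0. \tag{4}$$

**Security model.** For every $k$ and every colluding set $\mathcal T\subseteq[K]\setminus\{k\}$ with $|\mathcal T|\le T$, we require

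$$\text{[Security]}\qquad I(X_{-k};W_{-k}\mid S,C_k,C_{\mathcal T})=0. \tag{5}$$

The rates of a scheme are $R_X=L_X/L$, $R_Z=L_Z/L$ and $R_{Z_\Sigma}=L_{Z_\Sigma}/L$. The optimal rate region $\mathcal R^*$ is the closure of the set of rate triples of schemes satisfying (1)–(5).

## III. Main Result

**Theorem 1** (Zhang *et al.* [6]). *For $K\ge3$ and $0\le T\le K-3$,*

$$\mathcal R^*=\{(R_X,R_Z,R_{Z_\Sigma}):\ R_X\ge1,\ R_Z\ge1,\ R_{Z_\Sigma}\ge K-1\}. \tag{6}$$

Section IV proves achievability and Section V proves the converse. Both use only that $G$ is a finite abelian group. With entropies in $q$-ary units, they therefore also prove the version over $\mathbb F_q$ stated in [7].

## IV. Achievable Scheme

### A. Motivating Example

**Example 1** ($K=3$, $T=0$). Take independent uniform $N_1,N_2\in G$ and send

$$X_1=W_1+N_1,\qquad X_2=W_2+N_2,\qquad X_3=W_3-N_1-N_2.$$

Whatever the inputs are, the three messages form a uniformly random triple with sum $S$. The key of User 1 is $X_1-W_1$, so it adds nothing to the messages and that user's own input. The general proof uses just these two facts. ◊

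### B. General Scheme

Let $Z_\Sigma=(Z_1,\dots,Z_{K-1})$ be uniform on $G^{K-1}$ and independent of $W$, and set

$$Z_K=-(Z_1+\dots+Z_{K-1}),\qquad X_k=W_k+Z_k\quad(k\in[K]). \tag{7}$$

Thus $Z$ is uniform on the tuples in $G^K$ with sum zero.

*1) Input Sum Recovery:* User $k$ receives $X_{-k}$ and knows $X_k$, so it can compute $\sum_i X_i=S$.

*2) Performance:* The rates are $(1,1,K-1)$ for every $L$. Choosing $L$ suitably and padding with zeros gives every rational triple in (6), and taking the closure gives the rest.

*3) Proof of Security:* Given $W$, the tuple $X=W+Z$ is uniform on the tuples with sum $S$. This distribution depends on $W$ only through $S$, so $I(X;W\mid S)=0$.

Let $\mathcal B=\mathcal T\cup\{k\}$. By (7), $C_{\mathcal B}$ and $(W_{\mathcal B},X_{\mathcal B})$ determine each other. Hence

$$I(X_{-k};W_{-k}\mid S,C_{\mathcal B})\le I(X;W\mid S,W_{\mathcal B},X_{\mathcal B})\le I(X;W\mid S)=0. \tag{8}$$

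The second inequality is the chain rule, since $W_{\mathcal B}$ is part of $W$ and $X_{\mathcal B}$ is part of $X$. This proves (5). ∎

## V. Converse

Fix any scheme satisfying (1)–(5) with $K\ge3$. We use (5) only for $\mathcal T=\emptyset$, so the bounds hold for every $T\ge0$.

### A. Lemmas

The first lemma is the consequence of recovery.

**Lemma 1.** *For every $i\in[K]$, the input $W_i$ is a function of $(X_i,Z_i)$.*

*Proof:* We claim that

$$H(W_i\mid X_i,Z_i)=H(W_i\mid X_i,Z_i,C_{-i})=0. \tag{9}$$

By (1), $W_i$ is independent of $(Z_i,C_{-i})$. So by (3), the pair $(W_i,X_i)$ is independent of $C_{-i}$ given $Z_i$, which gives the first equality.

For the second, $(X_i,C_{-i})$ determines everything that a user $j\ne i$ holds or receives. By (4) it determines $S$, and hence $W_i=S-\sum_{l\ne i}W_l$. ∎

The second lemma is Shannon's argument, with plaintext $W_{\mathcal A}$, ciphertext $X_{\mathcal A}$, key $Z_{\mathcal A}$, and User $k$ as the eavesdropper.

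**Lemma 2.** *If $k\in[K]$, $\mathcal A\subseteq[K]\setminus\{k\}$ and $|\mathcal A|\le K-2$, then*

$$H(Z_{\mathcal A}\mid Z_k)\ge|\mathcal A|L. \tag{10}$$

*Proof:* Choose $m\notin\mathcal A\cup\{k\}$. The map $W\mapsto(W_{-m},S)$ is a bijection of $G^K$, so by (1) the tuple $(W_{-m},S)$ is uniform and independent of $Z$. In particular, $W_{\mathcal A}$ is independent of $V=(S,W_k,Z_k)$. Therefore

$$|\mathcal A|L=H(W_{\mathcal A}\mid V)\overset{(a)}{=}H(W_{\mathcal A}\mid V,X_{\mathcal A})\overset{(b)}{\le}H(Z_{\mathcal A}\mid V,X_{\mathcal A})\overset{(c)}{\le}H(Z_{\mathcal A}\mid Z_k).$$

Step (a) follows from (5) with $\mathcal T=\emptyset$. Step (b) holds because $W_{\mathcal A}$ is a function of $(X_{\mathcal A},Z_{\mathcal A})$ by Lemma 1. Step (c) drops conditioning. ∎

### B. Lower Bounds on Communication and Key Rates

*1) Proof of $R_X\ge1$:* By Lemma 1 and (1),

$$L_X\ge H(X_1\mid Z_1)\ge H(W_1\mid Z_1)=L. \tag{11}$$

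*2) Proof of $R_Z\ge1$:* Since $K\ge3$, Lemma 2 applies with $k=2$ and $\mathcal A=\{1\}$:

$$L_Z\ge H(Z_1)\ge H(Z_1\mid Z_2)\ge L. \tag{12}$$

*3) Proof of $R_{Z_\Sigma}\ge K-1$:* By (2), (12) and Lemma 2 with $k=1$ and $\mathcal A=\{2,\dots,K-1\}$,

$$L_{Z_\Sigma}\ge H(Z_\Sigma)\ge H(Z_1)+H(Z_2,\dots,Z_{K-1}\mid Z_1)\ge L+(K-2)L. \tag{13}$$

The region (6) is closed, so it contains $\mathcal R^*$. Together with Section IV, this proves Theorem 1. ∎

## VI. Conclusion

We gave a short proof of the optimal rate region of one-round DSA with independent uniform inputs, exact recovery, perfect security, $K\ge3$ and $T\le K-3$. The converse needs no bound on the joint entropy of the messages and no computation of what they reveal. Both key bounds are instances of a single Shannon-cipher inequality. It would be interesting to see whether the same argument shortens the converses for the variants in [8], [9], [11].

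## References

[1] K. Bonawitz *et al.*, "Practical secure aggregation for privacy-preserving machine learning," in *Proc. ACM CCS*, 2017, pp. 1175–1191.

[2] Y. Zhao and H. Sun, "Secure summation: Capacity region, groupwise key, and feasibility," arXiv:2205.08458, 2022.

[3] Z. Li, Y. Zhao, and H. Sun, "Weakly secure summation with colluding users," arXiv:2304.09771, 2023.

[4] H. Sun, "Secure aggregation with an oblivious server," arXiv:2307.13474, 2023.

[5] R. A. Chou, J. Kliewer, and A. Yener, "Private sum computation: Trade-offs between communication, randomness, and privacy," arXiv:2602.06238, 2026.

[6] X. Zhang, Z. Li, S. Li, K. Wan, D. W. K. Ng, and G. Caire, "Information-theoretic secure aggregation in decentralized networks," arXiv:2601.17970, 2026.

[7] X. Zhang, Z. Li, S. Li, K. Wan, D. W. K. Ng, and G. Caire, "Information-theoretic decentralized secure aggregation with passive collusion resilience," arXiv:2508.00596, 2025.

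[8] Z. Li, X. Zhang, Y. Zhao, H. Chen, J. Fan, and G. Caire, "The capacity of collusion-resilient decentralized secure aggregation with groupwise keys," arXiv:2511.14444, 2025.

[9] Z. Li, X. Zhang, and G. Caire, "Optimal key rates for decentralized secure aggregation with arbitrary collusion and heterogeneous security constraints," arXiv:2512.16112, 2025.

[10] X. Zhang, Z. Li, H. Yu, K. Wan, H. Sun, M. Ji, and G. Caire, "Information-theoretic secure aggregation over regular graphs," arXiv:2601.19183, 2026.

[11] Z. Li, X. Zhang, Y. Zhao, H. Yu, and G. Caire, "Information-theoretic decentralized secure aggregation with user dropouts," arXiv:2605.22261, 2026.

[12] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, vol. 28, no. 4, pp. 656–715, 1949.

[13] A. Beimel, A. Gabizon, Y. Ishai, E. Kushilevitz, S. Meldgaard, and A. Paskin-Cherniavsky, "Non-interactive secure multiparty computation," in *Proc. CRYPTO*, 2014.

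[14] D. Data, V. M. Prabhakaran, and M. M. Prabhakaran, "Communication and randomness lower bounds for secure computation," arXiv:1512.07735, 2015.

[15] H. Sun, "The capacity of interactive secure summation," arXiv:2610.29954, 2026.
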